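# The Critical Discount Factor for Local Convergence of Nash Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wellman proved that Nash Q-learning converges when all updates use global optima of the stage games, or all use saddle points. We ask what can be guaranteed by conditions on the stage games *at equilibrium* alone. To every finite family of regular stage equilibria we attach a gain $\kappa\ge1$. Suppose that the learner's equilibrium selection tracks these equilibria. For discount factors below $1/\kappa$, every Nash Q-function built from the family is locally attracting. For each discount factor above $1/\kappa$, some such Q-function is reached with probability zero from every initial table, under harmonic learning rates.

For two agents we compute $\kappa$ explicitly. It equals one exactly when each agent receives its security value in the game restricted to the equilibrium supports. When three or more agents randomize, rescaling their payoffs makes the threshold arbitrarily small in almost every game. The guarantee cannot be made global: learning can oscillate forever in a game whose only stationary equilibrium is a global optimum at every state, or a saddle point at every state.

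**Keywords:** Reinforcement Learning, Nash Q-learning, Stochastic Games

## 1. Introduction

Nash Q-learning (Hu and Wellman, 2003) replaces the maximum in the Q-learning update by an equilibrium payoff of the stage game at the next state. Its convergence theorem restricts every stage game that arises during learning. As its authors point out, this hypothesis cannot be checked from the game being learned. In one of their grid games, the hypothesis holds at equilibrium and fails during learning, yet the algorithm converged in every run. They took this as a sign that the hypothesis might be weakened.

The natural weakening is to restrict only the stage games of the Nash Q-function. This raises two questions. Which stage games may be allowed there? And what kind of convergence follows?

We answer the first question for regular stage equilibria, which are the only equilibria of almost every stage game. A finite family of them has a *gain* $\kappa$, which measures how much equilibrium payoffs can amplify errors in the Q-values. For selection rules that track these equilibria, $1/\kappa$ is the critical discount factor. Below it, learning converges with high probability from nearby tables if the rates are small, whatever the transitions. Above it, there is a game in which convergence to the equilibrium has probability zero under harmonic learning rates, which include those used by Hu and Wellman.

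For two agents, the regular equilibria that are safe at all discount factors are exactly those that give each agent its security value on the supports. They include the regular global optima and saddle points, all strict equilibria, and an open set of mixed equilibria, in any combination. Outside this class, uniqueness is no protection. If the stage game has only one equilibrium, then above the threshold we construct a stochastic game with only one stationary equilibrium in which harmonic-rate learning almost surely has no limit.

Three agents behave differently. In almost every stage game, an equilibrium with three or more randomizing agents can be made unstable at any discount factor, by combining rescaled copies of that game.

The answer to the second question is local convergence. Even if the stationary equilibrium is unique and satisfies Hu and Wellman's own condition, learning from a suitable initial table can oscillate forever with probability arbitrarily close to one.

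Section 2 fixes the model, and Section 3 defines and computes the gain. Section 4 proves the threshold theorem. Section 5 constructs the games with unique equilibria. We close with related work and conclusions.

## 2. Background Concepts

### 2.1 Stochastic Games

A stochastic game has $n$ agents, finitely many states, and finite action sets that may depend on the state. For a state $s$ and joint action $a$, the reward vector is $r(s,a)\in\mathbb R^n$ and the transition probabilities are $p(s'|s,a)$. The discount factor is $\beta\in(0,1)$.

A *table* $Q$ assigns a vector in $\mathbb R^n$ to each pair $(s,a)$, and so defines a stage game $Q(s)$ at each state. A stationary equilibrium must be an equilibrium from every initial state. Its table of action values is a *Nash Q-function*.

**Lemma 1 (Filar and Vrieze, 1997, Theorem 4.6.5)** *A stationary profile $\pi_*$ is an equilibrium with Nash Q-function $Q_*$ if and only if each $\pi_*(s)$ is an equilibrium of $Q_*(s)$ and the resulting payoff vectors $v_*(s)$ satisfy*
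$$Q_*(s,a)=r(s,a)+\beta\sum_{s'}p(s'|s,a)\,v_*(s').\tag{1}$$

A stage equilibrium is a *global optimum* if it gives every agent its highest payoff. It is a *saddle point* if no agent can be harmed by deviations of the others.

### 2.2 The Learning Process

A *selection rule* assigns an equilibrium to each state and each stage game at that state. Let $v_t(s)$ be the payoff vector selected for $Q_t(s)$. After observing a transition $(s_t,a_t,s'_t)$, Nash Q-learning changes one entry:
$$Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\big[r(s_t,a_t)+\beta v_t(s'_t)\big].\tag{2}$$

We make two assumptions throughout. The first describes offline training with random restarts.

**Assumption 1** *Joint actions are chosen uniformly at random. After each update, play continues from $s'_t$ with probability $1-q$. With probability $q\in(0,1]$ it restarts from a state drawn from a fixed distribution of full support.*

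**Assumption 2** *The $k$th update of each pair uses the rate $\alpha(k)\in(0,1]$, where $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$.*

The rates are *harmonic* if $\alpha(k)=1/(k_0+k)$ for some $k_0\ge0$. Hu and Wellman's experiments use $k_0=0$.

### 2.3 Regular Equilibria

**Definition 2** *An equilibrium $\sigma$ of a stage game $M$ is* regular *if every unused action is strictly suboptimal and the indifference equations on the supports have a nonsingular Jacobian with respect to the mixing probabilities.*

In almost every stage game, all equilibria are regular (Harsanyi, 1973). By the implicit function theorem, each game $M'$ near $M$ has exactly one equilibrium near a regular $\sigma$, and it depends smoothly on $M'$. We call it the *continuation* of $\sigma$ and write $v(M')$ for its payoff vector.

**Definition 3** *Let $\mathcal F$ be a finite family of pairs $(M,\sigma)$, each with $\sigma$ regular.*

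1. *A Nash Q-function is* built from $\mathcal F$ *if each $(Q_*(s),\pi_*(s))$ belongs to $\mathcal F$, up to adding a constant to each agent's payoffs.*
2. *A selection rule* tracks *$Q_*$ if, for each $s$, it selects the continuation of $\pi_*(s)$ on a neighborhood of $Q_*(s)$.*
3. *$Q_*$ is* locally attracting *if it has a neighborhood $U$ with the following property. For every $\delta>0$ there is $\varepsilon>0$ such that $Q_0\in U$ and $\sum_k\alpha(k)^2\le\varepsilon$ imply $\Pr(Q_t\to Q_*)\ge1-\delta$.*

If a regular equilibrium is the only equilibrium of its stage game, then upper semicontinuity shows that its continuation is the only equilibrium of nearby games. When this holds at every state, every selection rule tracks $Q_*$.

## 3. The Gain of Stage Equilibria

### 3.1 Definition of the Gain

For a regular pair $(M,\sigma)$, define $n\times n$ matrices $J_a$, one for each joint action, by
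$$v(M+\Delta)=v(M)+\sum_aJ_a\Delta(a)+O(\|\Delta\|^2).\tag{3}$$
Adding a constant vector to all payoffs adds that vector to $v$. Hence $\sum_aJ_a=I$.

**Definition 4** *The* gain *$\kappa(\mathcal F)$ is the infimum of the numbers $\rho$ for which there is a single norm on $\mathbb R^n$ satisfying*
$$\Big\|\sum_aJ_ax_a\Big\|\le\rho\max_a\|x_a\|\tag{4}$$
*for every member of $\mathcal F$ and all vectors $x_a$.*

Taking all $x_a$ equal shows that $\kappa\ge1$.

Extend payoffs multilinearly, and let $\dot\sigma$ be the derivative of the continuation in the direction $\Delta$. Agent $i$ is indifferent on its own support, so
$$\dot v^i=\Delta^i(\sigma)+\sum_{j\ne i}M^i(\dot\sigma^j,\sigma^{-j}).\tag{5}$$
For $j\ne i$, the strategy $\sigma^j$ maximizes $M^i(\cdot,\sigma^{-j})$ at a global optimum and minimizes it at a saddle point. In either case this function is constant on the support of $\sigma^j$, so the sum in (5) vanishes and $J_a=\sigma(a)I$. Every family of regular global optima and saddle points therefore has gain one.

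### 3.2 Two Agents

Let $\sigma=(x,y)$ be regular, and let $\bar M^1,\bar M^2$ be the payoff matrices restricted to its supports. The Jacobian in Definition 2 has two off-diagonal blocks and zero diagonal blocks. Both off-diagonal blocks must therefore be square and invertible. It follows that there are unique vectors $\tilde x,\tilde y$, each with coordinate sum one, such that $\tilde x^{\top}\bar M^1$ and $\bar M^2\tilde y$ are constant vectors. Multiplying by $y$ and $x$, respectively, shows that the constants are $v^1$ and $v^2$.

Thus $\tilde x$ equalizes agent 1's *own* payoff across the other agent's actions. Its coordinates may be negative.

**Lemma 5** *For two agents, each agent's payoff in the continuation depends only on its own payoff matrix, and*
$$\kappa(\mathcal F)=\max_{(M,\sigma)\in\mathcal F}\ \max\{\|\tilde x\|_1,\|\tilde y\|_1\}.$$
*A single member has gain one if and only if each agent's payoff equals its security (maximin) value in the game restricted to the supports.*

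**Proof.** The equations $\bar M^1y=v^1\mathbf 1$ and $\mathbf 1^{\top}y=1$ determine $(y,v^1)$ from $M^1$. Differentiating and multiplying by $\tilde x^{\top}$ gives $\dot v^1=\tilde x^{\top}\bar\Delta^1y$. The same argument applies to agent 2. Hence
$$J_{(i,j)}=\operatorname{diag}(\tilde x_iy_j,\ x_i\tilde y_j)$$
on the supports, and $J_a=0$ elsewhere. The maximum norm gives the upper bound on $\kappa$. For the lower bound in any norm, take each $x_a$ in (4) to be a fixed coordinate vector, multiplied by the sign of the corresponding diagonal entry.

Next, $\|\tilde x\|_1=1$ exactly when $\tilde x\ge0$. In that case $\tilde x$ guarantees $v^1$ in the restricted game, and $y$ prevents agent 1 from getting more. Conversely, suppose a mixed strategy $x'$ guarantees $v^1$ there. Since $x'^{\top}\bar M^1y=v^1$ and $y$ is positive, $x'$ earns exactly $v^1$ against every column. Hence $x'=\tilde x$. □

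For example, consider matching pennies with an extra payment to agent 1 that depends only on agent 2's action:

| | *Left* | *Right* |
|---|---|---|
| *Up* | $1+c,\ -1$ | $-1-c,\ 1$ |
| *Down* | $-1+c,\ 1$ | $1-c,\ -1$ |

Best responses do not depend on $c$, and the unique equilibrium is uniform. But $\tilde x=\frac12(1-c,1+c)$, so $\kappa=\max\{1,|c|\}$.

### 3.3 A Trace Bound

To convert a large gain into an unstable game, we need products of the matrices $J_a$ with large traces.

In a *tree of depth $k$*, each node at depth less than $k$ is labeled by a member of $\mathcal F$ and has one child for each joint action of that member. For a leaf $w$, let $J_w$ be the product of the matrices along its path, with the root's matrix on the left. Using the Euclidean operator norm, define
$$N_k=\max\sum_w\|J_w\|,\qquad \Theta_k=\max\sum_w|\operatorname{tr}J_w|,$$
where the maxima range over trees of depth $k$. Since $\sum_wJ_w=I$, both quantities are at least one.

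**Lemma 6** *There is $c>0$ such that $\Theta_k\ge c\,\kappa^k$ for all sufficiently large $k$.*

**Proof.** We first show that $\kappa^k\le N_k$. For a compact symmetric convex set $K$, put
$$\Phi(K)=\operatorname{conv}\bigcup_{(M,\sigma)\in\mathcal F}\ \sum_aJ_aK,$$
where sums of sets are Minkowski sums. The map $\Phi$ is monotone and positively homogeneous, and $\Phi(K+K')\subseteq\Phi(K)+\Phi(K')$.

Let $K_0$ be the Euclidean unit ball. Then $\Phi^k(K_0)$ is the convex hull of the sets $\sum_wJ_wK_0$ over all trees of depth $k$, so it lies in $N_kK_0$. Put $\rho=N_k^{1/k}$ and $K=\sum_{j=0}^{k-1}\rho^{-j}\Phi^j(K_0)$. Then $\Phi(K)\subseteq\rho K$, so the norm with unit ball $K$ satisfies (4).

Now let $\mathcal A$ be the algebra generated by all the matrices $J_a$ of all members. Because $\sum_aJ_a=I$, the span of the products of length $h$ increases with $h$. Fix $h$ for which this span is $\mathcal A$, and denote these products by $J_u$. The set
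$$\mathcal R=\{X\in\mathcal A:\operatorname{tr}(XY)=0\text{ for all }Y\in\mathcal A\}$$
is a two-sided ideal. Its elements are nilpotent, since all their powers have trace zero. By Levitzki's theorem, a semigroup of nilpotent matrices is simultaneously triangularizable (see Radjavi and Rosenthal, 2000). So any product of $n$ elements of $\mathcal R$ is zero.

Choose a linear complement of $\mathcal R$ in $\mathcal A$, and write $X=X'+X''$ with $X'$ in the complement and $X''\in\mathcal R$. Equivalence of norms gives a constant $C$ with
$$\|X'\|\le C\sum_u|\operatorname{tr}(XJ_u)|,\qquad\|X''\|\le C\|X\|.$$
Each sequence of $h$ labels extends a tree of depth $k$ by $h$ levels. Therefore every tree of depth $k$ satisfies
$$\sum_w\|J_w'\|\le H_k:=C|\mathcal F|^h\Theta_{k+h},\qquad\sum_w\|J_w''\|\le CN_k.$$

Cut a tree of depth $km$ into $m$ layers of depth $k$, and split each layer's matrix into its two parts. Terms with $n$ or more factors in $\mathcal R$ vanish. Summing the other terms from the bottom layer upward gives
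$$\kappa^{km}\le N_{km}\le\sum_{j<n}\binom mjH_k^{m-j}(CN_k)^j.$$
Taking $m$th roots and letting $m\to\infty$ yields $\kappa^k\le H_k$, which proves the lemma. □

## 4. Convergence

Suppose that $Q_*$ is built from $\mathcal F$ and that the selection rule tracks it. Near $Q_*$, the expected target in (2) is the smooth map
$$(\mathcal TQ)(s,a)=r(s,a)+\beta\sum_{s'}p(s'|s,a)\,v(Q(s')).$$
Let $L$ be its derivative at $Q_*$. It is the composition of the linear map in (3) with a discounted expectation. Reversing the order of composition preserves nonzero eigenvalues. So $L$ has the same nonzero eigenvalues as the operator
$$(\hat LX)(s)=\beta\sum_aJ_a(s)\sum_{s'}p(s'|s,a)X(s').\tag{6}$$

### 4.1 Convergence Proof

The first lemma is a local version of the argument of Tsitsiklis (1994).

**Lemma 7** *If $\beta\kappa(\mathcal F)<1$, then $Q_*$ is locally attracting.*

**Proof.** Choose a norm satisfying (4) with $\beta\rho<1$, and measure a table by the largest norm of its entries. By (3), there are $\lambda\in(0,1)$ and $R>0$ such that
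$$\|\mathcal TQ-Q_*\|\le\lambda\|Q-Q_*\|\quad\text{whenever }\|Q-Q_*\|\le R.$$
Until $Q_t$ first leaves this ball, let $w_t$ be the target in (2) minus $(\mathcal TQ_t)(s_t,a_t)$. Afterward let $w_t=0$. These are bounded martingale differences.

For a pair $i$, put $\alpha_t(i)=\alpha_t$ if $i$ is updated at time $t$, and $\alpha_t(i)=0$ otherwise. Starting from zero, define
$$X_{t+1}(i)=X_t(i)+\alpha_t(i)w_t,\qquad W_{t+1}(i)=(1-\alpha_t(i))W_t(i)+\alpha_t(i)w_t.$$
The martingale $X_t$ has second moment $O(\sum_k\alpha(k)^2)$, so it converges. If this sum is small enough, Doob's inequality gives $\sup_t\|X_t\|\le(1-\lambda)R/2$ with probability at least $1-\delta$. We work on this event.

The difference $Z=X-W$ obeys $Z_{t+1}(i)=(1-\alpha_t(i))Z_t(i)+\alpha_t(i)X_t(i)$. Every pair is updated infinitely often, so $Z$ has the same bound and the same limit as $X$. Thus $\|W_t\|\le(1-\lambda)R$ and $W_t\to0$.

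While the process remains in the ball, $D_t=Q_t-Q_*-W_t$ satisfies
$$D_{t+1}(i)=(1-\alpha_t(i))D_t(i)+\alpha_t(i)(\mathcal TQ_t-Q_*)(i).$$
If $\|Q_0-Q_*\|\le\lambda R$, induction gives $\|D_t\|\le\lambda R$ and $\|Q_t-Q_*\|\le R$ for all $t$. The same recursion then gives $\limsup\|D_t\|\le\lambda\limsup\|D_t\|$. Hence $Q_t\to Q_*$. □

### 4.2 Nonconvergence Proof

Call $Q_*$ *noisy* if, for every pair $(s,a)$, the vectors $v_*(s')$ with $p(s'|s,a)>0$ affinely span $\mathbb R^n$.

It is a classical principle that noise prevents convergence to an unstable point (Pemantle, 1990; Brandière and Duflo, 1996). We give a direct proof for asynchronous updates whose rates depend on visit counts.

**Lemma 8** *If $Q_*$ is noisy and $L$ has an eigenvalue with real part greater than one, then $\Pr(Q_t\to Q_*)=0$ for all harmonic rates and every initial table.*

**Proof.** We compare two runs that differ in one observed transition.

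*Step 1: two nearby runs with the same samples.* Write $\omega_t=(s_t,a_t,s'_t)$, and write $p(\omega)=p(s'|s,a)$ for $\omega=(s,a,s')$. The pairs $(s_t,a_t)$ form an irreducible Markov chain, with a stationary distribution $\mu>0$. Almost surely, $\omega$ has limiting frequency $\mu(s,a)p(\omega)$, and $t\alpha_t\mu(s_t,a_t)\to1$. Summation by parts then shows that, for any $\delta>0$ and all sufficiently large $T$,
$$\Big|\sum_{T\le j<t}\alpha_j\mathbf 1[\omega_j=\omega]-p(\omega)\log\frac tT\Big|\le\delta\quad\text{for all }\omega\text{ and }T\le t\le2T.\tag{7}$$

Suppose two runs use the same samples and rates on $[T,2T)$, that (7) holds, and that $T\ge1/\delta$. Suppose also that both stay within a sufficiently small distance $R$ of $Q_*$. Since $v$ is continuously differentiable, their difference satisfies
$$D_{t+1}=D_t+\alpha_t(L_{\omega_t}D_t+\xi_t),\qquad\|\xi_t\|\le\delta\|D_t\|.$$
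Here $L_\omega D$ has only one nonzero entry, at $(s,a)$, equal to $\beta\sum_{a'}J_{a'}(s')D(s',a')-D(s,a)$. In particular, $\sum_\omega p(\omega)L_\omega=L-I$.

By (7), the rates have bounded sum on this interval. Gronwall's inequality therefore bounds both the size and the total variation of $D_t$ by $O(\|D_T\|)$. Regard $D$ as a step function of $\tau=\log(t/T)$. Summation by parts with (7) gives
$$D(\tau)=D_T+\int_0^\tau(L-I)D(\tau')\,d\tau'+O(\delta)\|D_T\|.$$
A second application of Gronwall's inequality yields
$$\|D_{2T}-\Psi D_T\|\le C\delta\|D_T\|,\qquad\Psi=e^{(L-I)\log2},\tag{8}$$
where $C$ does not depend on $T$ or on $\delta\le1$.

*Step 2: an expanding cone.* Split the space of tables as $E^u\oplus E^c$, according to whether the eigenvalues of $\Psi$ have modulus greater than one or at most one. By hypothesis, $E^u\ne0$.

Consider the tables that vanish except at one pair $(s,a)$, where they equal $\beta(v_*(s')-v_*(s''))$ for two possible successors $s',s''$. Since $Q_*$ is noisy, these tables span the whole space. Fix one of them, $d$, with $d^u\ne0$, and fix the corresponding $s,a,s',s''$.

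Choose $1<\lambda_c<\lambda_u$ and norms in which $\Psi$ expands $E^u$ by at least $\lambda_u$ and $E^c$ by at most $\lambda_c$. Scale them so that $\|d^c\|<\|d^u\|$, and use their maximum as the norm on tables. Take $\delta$ so small that $\lambda_c+C\delta<\lambda_u-C\delta$. By (8), if $D_T$ lies in the cone $\{\|D^c\|\le\|D^u\|\}$, then so does $D_{2T}$, and
$$\|D_{2T}\|\ge\lambda_c\|D_T\|.\tag{9}$$
Decrease $R$ so that $d$ remains nonzero and in the cone when $v_*$ is replaced by the selected payoffs of any table within $R$ of $Q_*$.

*Step 3: coupling.* Suppose that convergence has positive probability. Then for some $T_0\ge1/\delta$ the following event $G$ has positive probability: $\|Q_t-Q_*\|\le R$ for all $t\ge T_0$, and (7) holds for all $T\ge T_0$.

At a visit to $(s,a)$, consider two outcomes. In the first the observed successor is $s'$, and in the second it is $s''$. In both, the next pair is again $(s,a)$. Because of restarts, each outcome has probability at least some fixed $c>0$.

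By Lévy's zero-one law, the conditional probability of $G$ given the history tends to one almost surely on $G$. The pair $(s,a)$ is visited infinitely often. So some history of positive probability ends at $(s,a)$, at a time $t\ge T_0$, and gives $G$ conditional probability above $1-c/2$. After either of the two outcomes, $G$ then has conditional probability above $1/2$.

The later samples have the same distribution after both outcomes. Hence some sequence of later samples places both runs in $G$. These two runs have the same visit counts, and so the same rates. Their difference $D_{t+1}$ is nonzero and lies in the cone. Applying (9) with $T=2^j(t+1)$ for $j=0,1,\dots$ shows that the difference is unbounded. This contradicts the bound $2R$ imposed by $G$. □

We now combine these lemmas into the main result.

**Theorem 9** *Let $\mathcal F$ be a finite family of regular stage equilibria with gain $\kappa$, and let $\beta\in(0,1)$. Under Assumptions 1 and 2:*

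1. *If $\beta<1/\kappa$, then in every game with discount factor $\beta$, every Nash Q-function built from $\mathcal F$ is locally attracting under every selection rule that tracks it.*
2. *If $\beta>1/\kappa$, then some game with discount factor $\beta$ has a Nash Q-function $Q_*$ built from $\mathcal F$ with $\Pr(Q_t\to Q_*)=0$. This holds for every initial table, all harmonic rates, and every selection rule that tracks $Q_*$.*

**Proof.** Part 1 is Lemma 7.

For part 2, take a tree of depth $k$ attaining $\Theta_k$. Choose signs $\epsilon_w=\pm1$ so that $H=\sum_w\epsilon_wJ_w$ has trace $\Theta_k$. Then $H$ has an eigenvalue with real part at least $\Theta_k/n$. Let $x\in\mathbb C^n$ be a corresponding eigenvector, and let $\lambda$ be the principal $k$th root of the eigenvalue. Then
$$\operatorname{Re}\lambda\ge(\Theta_k/n)^{1/k}\cos\frac{\pi}{2k}.$$
By Lemma 6 we can fix $k\ge n$ and $\eta\in(0,1)$ with $\beta(1-\eta)\operatorname{Re}\lambda>1$.

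The states are two copies, marked $+$ and $-$, of the nodes at depth less than $k$. With probability $\eta$, the next state is uniform over all states. Otherwise a joint action leads to the corresponding child in the same copy. If that child is a leaf $w$, play goes instead to a root: that of the same copy if $\epsilon_w=1$, and that of the other copy if $\epsilon_w=-1$.

There are at least $n+1$ states, so we can choose vectors $v_*(s)$ that affinely span $\mathbb R^n$. Let $Q_*(s)$ be the game labeling $s$, translated so that its designated equilibrium pays $v_*(s)$. Define the rewards by (1). Then $Q_*$ is a noisy Nash Q-function built from $\mathcal F$.

Set $X(w)=\epsilon_wx$ at the leaves, and define $X$ upward by
$$X(s)=\lambda^{-1}\sum_aJ_a(s)X(sa),$$
where $sa$ is the child of $s$ under $a$. At the root this gives $\lambda^{-k}Hx=x$. Use $X$ on the $+$ copy and $-X$ on the $-$ copy. The uniform transitions then contribute zero to (6), so this is an eigenvector of $\hat L$ with eigenvalue $\beta(1-\eta)\lambda$. Lemma 8 completes the proof. □

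Harmonic rates with large $k_0$ have arbitrarily small square sum. Thus the Q-function in part 2 is not locally attracting, and the threshold in part 1 cannot be raised for any family.

### 4.3 On the Number of Agents

Lemma 5 and Theorem 9 identify the weakest condition on regular two-agent stage equilibria that works at all discount factors.

**Corollary 10** *For two agents and tracking selection rules, the following are equivalent:*

1. *At every discount factor, every Nash Q-function built from $\mathcal F$ is locally attracting.*
2. *In every member of $\mathcal F$, each agent receives its security value in the game restricted to the supports.*

This condition holds on an open set of mixed equilibria, namely wherever $\tilde x$ and $\tilde y$ are positive. It fails for the mixed equilibrium in Hu and Wellman's Table 13. There $\tilde x\approx(-0.32,1.32)$, and the critical discount factor is about $0.61$. This is a worst case over stochastic games built from that stage game, and does not assert instability in their grid.

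A *rescaling* of a stage game multiplies each agent's payoffs by its own positive constant. Global optima, saddle points and the condition of Corollary 10 are all preserved by rescaling. The next theorem shows that no condition with this invariance can cover a positive-measure set of games in which three agents randomize, even at a single discount factor.

**Theorem 11** *Fix $n\ge3$ and the action sets. For almost every stage game $M$, the following holds for each regular equilibrium $\sigma$ in which at least three agents randomize. For every $\beta\in(0,1)$ there is a family of at most $n$ rescalings of $(M,\sigma)$ with $\beta\kappa>1$. Part 2 of Theorem 9 applies to this family.*

**Proof.** Say that agent $j$ *influences* agent $i\ne j$ if $(J_a)_{ij}\ne0$ for some $a$. We first show that there is almost always a cycle of influences.

Let $\mathcal N$ be the space of games in which no agent's payoff depends on its own action. Adding $N\in\mathcal N$ to $M$ changes neither the equilibria, nor their regularity, nor their continuations.

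Fix a randomizing agent $j$. Let $\Delta$ pay agent $j$ a bonus for one action in its support, and change nothing else. Agent $j$ must remain indifferent along the continuation, so $\dot\sigma^l\ne0$ for some other randomizing agent $l$. Choose a third randomizing agent $i$. By (5), the derivative $\dot v^i$ in the game $M+N$ is an affine function of $N$. It is not constant: take $N^i(a)=f(a^l)$ with $\sum_{a^l}f(a^l)\dot\sigma^l(a^l)\ne0$. Thus $j$ influences $i$ for all $N$ outside a hyperplane.

Consequently, for almost every $N$, every randomizing agent influences another one, and there is a cycle. Regular equilibria are isolated, so there are at most countably many to consider. The exceptional set of games is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.

Now take distinct agents $i_1,\dots,i_m$, with $2\le m\le n$ and $i_{m+1}=i_1$, and joint actions with $(J_{a_h})_{i_hi_{h+1}}\ne0$. Let $D_h$ be diagonal, with entry $K$ at $i_h$, entry $1/K$ at $i_{h+1}$, and ones elsewhere. Rescaling by $D_h$ replaces $J_a$ by $D_hJ_aD_h^{-1}$. As $K\to\infty$,
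$$\operatorname{tr}\prod_{h=1}^mD_hJ_{a_h}D_h^{-1}=K^{2m}\prod_{h=1}^m(J_{a_h})_{i_hi_{h+1}}+O(K^{2m-1}).$$
If these $m$ rescalings satisfy (4), each factor has operator norm at most $\rho$. The absolute value of the trace is therefore at most $n\kappa^m$. Hence $\kappa\to\infty$. □

## 5. Games with a Unique Equilibrium

Hu and Wellman expected their algorithm to do best when the equilibrium is unique. The two constructions below show that uniqueness removes neither the threshold nor the restriction to nearby initial tables.

### 5.1 Oscillation from Every Initial Table

**Theorem 12** *Let $M$ be a two-agent stage game whose only equilibrium is regular, with gain $\kappa$, and let $1/\kappa<\beta<1$. There is a stochastic game with discount factor $\beta$ such that:*

1. *It has exactly one stationary equilibrium, whose Q-function is built from $M$ and stage games of gain one.*
2. *Almost surely $Q_t$ has no limit, for every initial table, every selection rule and all harmonic rates.*

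By Lemma 5, the added stage games do not change the critical discount factor.

**Proof.** *The game.* Assume that $\|\tilde x\|_1=\kappa$, and translate $M$ so that $v(M)=0$. Give the joint action $(i,j)$ the weight $\tilde x_iy_j$, with weight zero outside the supports. Give a sequence of joint actions the product of its weights. The weights of the sequences of length $k$ have sum $1$ and absolute sum $\kappa^k$. The negative ones therefore sum to $-(\kappa^k-1)/2$.

Choose $\eta>0$ so that $b=\beta(1-\eta)$ satisfies $b\kappa>1$. Then choose $k$ so that
$$b\Big(\frac{\kappa^k-1}{8}\Big)^{1/(k+1)}\cos\frac{\pi}{k+1}>1.\tag{10}$$

There are three terminal states, each with one joint action. Their reward vectors are affinely independent and sum to zero. To *exit* means to move to a uniformly random terminal state. Terminal states always exit, so an exit has expected value zero.

The other states are a state $f$ and the nodes at depth less than $k$ of the tree labeled by $M$. Each tree node has reward $M$. Let $R$ be the largest absolute payoff in $M$, put $B=R/(1-\beta)$, and let $\delta\in(0,R]$ be small. The rewards at $f$ are:

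| | *Left* | *Right* |
|---|---|---|
| *Up* | $\delta,\ -B$ | $-\delta,\ 0$ |
| *Down* | $-\delta,\ \delta$ | $\delta,\ 0$ |

At a nonterminal state, every move exits with probability $\eta$. Otherwise it proceeds as follows.

- A move in the tree leads to the corresponding child.
- A move that completes a sequence of length $k$ leads instead to $f$ if the sequence has negative weight, and exits if not.
- At $f$, the move (*Up*, *Left*) leads to the root, and the other moves exit.

The game at $f$ has a unique equilibrium. It is regular and pays zero, with $\tilde x=(\frac12,\frac12)$ and $\tilde y=(0,1)$, so its gain is one. Hence $Q_*=r$ is a noisy Nash Q-function of the required form, and all its stage games have unique equilibria.

*Uniqueness.* Let $V(Q(s))$ be the convex hull of the equilibrium payoff vectors of $Q(s)$. We show that $Q_*$ is the only table satisfying
$$Q(s,a)\in r(s,a)+\beta\sum_{s'}p(s'|s,a)V(Q(s'))\quad\text{for all }(s,a).\tag{11}$$

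Any solution agrees with $Q_*$ at the terminal states. Let $X$ be the largest absolute equilibrium payoff at its other states. At a tree node, payoffs are at most $R+\beta X$ in absolute value. The same bound holds for equilibrium payoffs at $f$, because agent 2 can secure zero there. Thus $X\le B$.

It follows that $Q(f)$ differs from its reward matrix only by a vector $(z,z')$ in the cell (*Up*, *Left*), with $|z'|<B$. There are two cases.

- If $z>-2\delta$, the equilibrium is unique and completely mixed. It pays $\phi(z)=\delta z/(4\delta+z)$ to agent 1 and zero to agent 2.
- If $z\le-2\delta$, agent 2 plays *Left* in every equilibrium. Agent 1 receives $\phi(z):=-\delta$, and agent 2 receives a payoff in $[0,\delta]$.

In both cases $V(Q(f))\subseteq\{\phi(z)\}\times[0,\delta]$. Moreover, $|\phi(z)|\le\delta$, and $\phi(z)$ has the sign of $z$.

For small $\delta$, induction up the tree shows that all its stage games are close enough to $M$ to have the continuation as their only equilibrium. By Lemma 5, agent 1's payoff at the root is $\psi(\phi(z))$ for a smooth function $\psi$ that does not depend on $\delta$. It satisfies
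$$\psi(0)=0,\qquad\psi'(0)=-b^k(\kappa^k-1)/2<0.$$
For small $\delta$, the function $\psi$ therefore reverses signs on $[-\delta,\delta]$. The equation $z=b\psi(\phi(z))$ forces $z=0$. Then $V(Q(f))=\{0\}$, and $Q=Q_*$. Every Nash Q-function satisfies (11), so part 1 follows.

*Nonconvergence.* With harmonic rates, each entry of $Q_t$ is the average of its past targets, up to a vanishing error. Almost surely, the successor frequencies converge to $p$. If $Q_t\to Q$, upper semicontinuity of equilibria shows that the distance from $v_t(s')$ to $V(Q(s'))$ tends to zero. So almost surely any limit satisfies (11) and equals $Q_*$.

It remains to apply Lemma 8. Choose $\lambda$ with argument $\pi/(k+1)$ and
$$\lambda^{k+1}=-b^{k+1}(\kappa^k-1)/8.$$
We construct an eigenvector $Y$ of (6) supported on agent 1's coordinates. Put $Y(f)=1$, put $Y=0$ at the terminal states, and solve $\hat LY=\lambda Y$ upward through the tree. This gives $Y(\text{root})=\lambda^{-k}\psi'(0)$. Since $\phi'(0)=1/4$, the remaining equation at $f$ is $\lambda=bY(\text{root})/4$, which holds by the choice of $\lambda$.

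By (10), $\operatorname{Re}\lambda>1$. Every selection rule tracks $Q_*$, so convergence to $Q_*$ has probability zero. □

In particular, the modified matching pennies game of Section 3.2 gives such an example whenever $\beta|c|>1$.

### 5.2 Global Optima and Saddle Points at Equilibrium

In this section we take $q=1$ and choose the restart distribution so that the pairs $(s,a)$ are sampled independently and uniformly.

**Theorem 13** *For every $\beta\in(0,1)$ there are a two-agent stochastic game and an initial table with the following properties.*

1. *The game has exactly one stationary equilibrium. At every state it is the only equilibrium of $Q_*(s)$, and it is strict and a global optimum.*
2. *Under uniform sampling, harmonic rates and any selection rule, the probability that $Q_t$ has no limit tends to one as $k_0\to\infty$.*

*The same holds with "saddle point" in place of "global optimum".*

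The game is a ring around which a temporary error travels forever. Put $\theta=1/10$. Let $h(\tau)=(1-\tau)e^{-\tau}$ for $\tau\ge0$ and $h(\tau)=0$ for $\tau<0$, and let $*$ denote convolution.

An *$\varepsilon$-pulse with start $a$ and width $w$* is a measurable function with values in $[0,1]$ that agrees with $\mathbf 1_{[a,a+w]}$ except within distance $\varepsilon$ of the two endpoints. We prove the following lemma in Appendix A.

**Lemma 14** *There are $\varepsilon,\zeta\in(0,1/100)$ with the following property. For every $\varepsilon$-pulse $U$ with start $a$ and width in $[1,3]$, there are $a'\in[a+0.1,a+0.2]$ and $w'\in[1,3]$ such that*

- *$h*U>\theta+2\zeta$ on $[a'+\varepsilon,a'+w'-\varepsilon]$, and*
- *$h*U<\theta-2\zeta$ outside $[a'-\varepsilon,a'+w'+\varepsilon]$.*

**Proof of Theorem 13.** *The game.* Decrease $\zeta$ so that $2\zeta<\theta(1-e^{-\varepsilon})$. We will choose a large even integer $m$ and a small $\gamma\in(0,\beta^2)$.

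The states are $g_i$ and $d_i$ for $i\in\mathbb Z_m$, together with an absorbing state. Agent 1 controls $g_i$ for even $i$, and agent 2 controls it for odd $i$. The controller chooses *Wait* or *Fire*. There are no other choices.

- *Wait* at $g_i$ leads to $g_{i-1}$ with probability $\gamma/\beta$.
- *Fire* at $g_i$ pays $-\gamma\theta$ to the controller and $-1$ to the other agent, and leads to $d_i$.
- State $d_i$ leads to $g_{i-1}$ with probability $\gamma/\beta^2$.

All remaining probability goes to the absorbing state, and all other rewards are zero.

Under any stationary profile, both actions at $g_i$ have the same discounted continuation value, namely $\gamma$ times the value of $g_{i-1}$. So the only stationary equilibrium is to wait everywhere, and $Q_*=r$. This proves part 1.

Let $Q_0=Q_*$, except that the controller's entry for *Fire* at $g_0$ is raised by $\gamma\theta e^2$. All payoffs in the tables remain bounded by $1/(1-\beta)$, and those of the absorbing state remain zero.

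*The error equations.* Let $P$ be the number of pairs, put $t_0=Pk_0$, and write $E_t=Q_t-Q_*$. If the pair $(s,a)$ has been updated $n_t$ times before time $t$, then
$$(k_0+n_t)E_t(s,a)=k_0E_0(s,a)+\sum_{j<t}\mathbf 1[(s_j,a_j)=(s,a)]\,\beta v_j(s'_j).$$
The $j$th summand has conditional mean $b_j(s,a)/P$, where $b_j(s,a)=\beta\sum_{s'}p(s'|s,a)v_j(s')$.

Apply Azuma's inequality to this sum and to $n_t$. For any fixed $x>0$, the probability that either ever differs from its sum of conditional means by more than $x(t+t_0)$ is $O(\sum_te^{-cx^2(t+t_0)})$, for a constant $c>0$. This tends to zero as $k_0\to\infty$.

Regard all sequences as step functions of $\tau=\log(1+t/t_0)\ge0$, and put $\ell(\tau)=e^{-\tau}$. Extend these functions by zero to negative times. We obtain
$$E(\tau)=e^{-\tau}E_0+(\ell*b)(\tau)+o(1),\tag{12}$$
where the supremum of the error over all $\tau$ tends to zero in probability as $k_0\to\infty$.

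Write $V_i$ for the selected payoff vector at $g_{i-1}$. Apply (12) once for *Wait*, and twice for *Fire*, passing through $d_i$:
$$E(g_i,\textit{Wait})=\gamma\,\ell*V_i+o(1),$$
$$E(g_i,\textit{Fire})=\gamma\,\ell*\ell*V_i+e^{-\tau}E_0(g_i,\textit{Fire})+o(1).$$
In particular, these errors are $O(\gamma)+o(1)$, with a constant depending only on $\beta$.

Let $u_i(\tau)$ be the selected probability of *Fire* at $g_i$. Since controllers alternate, the coordinate of $V_i$ belonging to the controller of $g_i$ is $-u_{i-1}+O(\gamma)+o(1)$. Write that controller's advantage from firing as $\gamma(y_i-\theta)$. Then $u_i=1$ when $y_i>\theta$, and $u_i=0$ when $y_i<\theta$.

Note that $\ell-\ell*\ell=h$. For a small fixed $\gamma$, with probability tending to one, we therefore have
$$\big|y_i(\tau)-(h*u_{i-1})(\tau)-\mathbf 1[i=0]\,\theta e^{2-\tau}\big|\le\zeta\quad\text{for all }i\text{ and }\tau\ge0.\tag{13}$$
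We show that every run satisfying (13) oscillates.

*The traveling pulse.* Start with $a_0=0$ and $w_0=2$. Given $(a_j,w_j)$, let $U_j$ equal $u_{j\bmod m}$ within distance $\varepsilon$ of $a_j$ and $a_j+w_j$. Elsewhere let it equal $\mathbf 1_{[a_j,a_j+w_j]}$. This is an $\varepsilon$-pulse by construction, so Lemma 14 supplies $(a_{j+1},w_{j+1})$.

Put $Y_0(\tau)=\theta e^{2-\tau}$ for $\tau\ge0$, and $Y_j=h*U_{j-1}$ for $j\ge1$. On $\tau\ge0$, each $Y_j$ satisfies the two inequalities of Lemma 14 with parameters $(a_j,w_j)$. Also, $Y_j$ vanishes before $a_j-1$, and $|Y_j(\tau)|\le Ce^{-(\tau-a_j)/2}$ for an absolute constant $C$.

Since $a_{j+m}-a_j\ge m/10$, we can fix $m$ so large that two facts hold. First, the pulses with indices $j\equiv i\pmod m$ are separated by gaps longer than two. Second, at any time $\tau$, consider the indices $j\equiv i$ with $a_j-1\le\tau$, and call the largest of them *current*. The other indices contribute at most $\zeta/2$ to $\sum_{j\equiv i}|Y_j(\tau)|$.

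We claim that $u_i=\sum_{j\equiv i}U_j$ for every $i$. Otherwise, let $T$ be the infimum of the times at which one of these identities fails. Since $|h|\le1$, replacing $u_{i-1}$ by its sum of pulses changes the convolution in (13) by at most $\zeta/2$ for $\tau\le T+\zeta/2$. At those times,
$$|y_i-Y_j|\le2\zeta$$
for the current index $j$. Away from the endpoints of that pulse, this forces $u_i=U_j$. Near the endpoints, $u_i=U_j$ by definition. If there is no current index, then $y_i\le2\zeta<\theta$ and $u_i=0$. So all the identities hold up to time $T+\zeta/2$, a contradiction.

The claim improves the last estimate to $|y_i-Y_j|\le3\zeta/2$ at all times. Hence $y_0$ rises above $\theta+\zeta/2$ and falls below $\theta-\zeta/2$ infinitely often, and $Q_t$ has no limit.

*Saddle points.* Exchange the transitions of *Wait* and *Fire*, and change the other agent's reward for *Fire* from $-1$ to $+1$. Waiting is still the only equilibrium, and it is now a saddle point. The two changes of sign cancel in (13), so the rest of the proof is unchanged. □

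These games have gain one, so their Nash Q-functions are locally attracting. Thus part 1 of Theorem 9 cannot be extended to all initial tables, even when the equilibrium is unique.

## 6. Related Work

Bowling (2000) showed that the contraction argument for Nash Q-learning fails if global optima and saddle points are mixed during learning. Huang, Hai and Haskell (2019) obtain a nonexpansive operator under a hybrid of the two conditions. Friend-or-Foe Q-learning (Littman, 2001) needs these properties only at equilibrium, but replaces the Nash operator by a maximum or a minimax. Theorem 13 shows that its guarantee does not carry over to the Nash operator.

The closest negative result is due to Zinkevich, Greenwald and Littman (2005). They exhibit turn-taking games with a unique stationary equilibrium that cannot be recovered from its Q-values, and in which value iteration cycles. Their equilibrium stage games have ties and are not regular. In Theorem 12, the Q-values determine the equilibrium uniquely and smoothly. Learning still fails, and the construction reaches the exact threshold for each stage game. Daskalakis, Golowich and Zhang (2023) prove that computing stationary equilibria is PPAD-hard, which concerns running time and does not decide convergence.

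Besanko et al. (2010) use a Jacobian to identify equilibria that the Pakes–McGuire algorithm cannot compute in a particular dynamic game. Theorem 9 determines the worst case over all transition structures from the stage games alone.

Several of our tools have earlier sources. Gross (1954) differentiated the value of a zero-sum game. The distinction between equilibrium strategies and strategies that equalize one's own payoff appears in the study of unprofitable games (Harsanyi, 1966; Aumann and Maschler, 1972). Definition 4 adapts the joint spectral radius of Rota and Strang (1960), and for a single stage game it is, up to normalization, the 1-radius studied by Protasov (1997). Lemma 6 is an analogue for labeled trees of the theorems of Berger and Wang (1992) and Chen and Zhou (2000). The constructions in Section 5 draw on the instability of long negative feedback loops (Thron, 1991) and on pulses circulating in an excitable ring (Wiener and Rosenblueth, 1946).

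## 7. Conclusions

For regular stage equilibria and tracking selection rules, conditions at equilibrium guarantee local convergence of Nash Q-learning below the discount factor $1/\kappa$, and fail to do so above it. With two agents this admits many more stage games than global optima and saddle points. With three randomizing agents, almost no stage game is safe under all choices of payoff units. Even Hu and Wellman's original conditions, imposed at a unique equilibrium, do not guarantee convergence from every initial table.

We have not settled the boundary case $\beta\kappa=1$ or the case of nonregular stage equilibria. Our negative results concern harmonic learning rates, and leave open what rates adapted to the game can achieve.

## Appendix A. Proof of Lemma 14

We may take $a=0$. Let $g(\tau)=\tau e^{-\tau}$ for $\tau\ge0$, and $g(\tau)=0$ otherwise. The response to an exact pulse of width $w\in[1,3]$ is
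$$y_w(\tau)=(h*\mathbf 1_{[0,w]})(\tau)=g(\tau)-g(\tau-w).$$

The function $g$ increases on $[0,1]$ and decreases afterward. We have $g(0.11)<\theta<g(0.12)$ and $g(w)\ge g(3)>\theta$. So $y_w$ crosses $\theta$ exactly once on $[0,w]$, at a point $\tau_1\in(0.11,0.12)$. Its derivative is negative on $(w,w+1]$, and $y_w<0$ on $[w+1,\infty)$. There is therefore exactly one more crossing, at a point $\tau_2(w)\in(w,w+1)$.

If $w\ge1.2$, then $\tau_2>1.2$. The same holds if $w<1.2$, because then $y_w(1.2)\ge g(1.2)-g(0.2)>\theta$. Also,
$$y_w(3.1)\le g(3.1)-\min\{g(0.1),g(2.1)\}<\theta,$$
so $\tau_2<3.1$. Hence $1.08<\tau_2-\tau_1<2.99$.

By compactness of $[1,3]$, there are $d\in(0,0.001)$ and $c>0$ such that the following hold for every $w$:

- Both crossings are more than $2d$ from $0$ and from $w$.
- Within distance $d$ of a crossing, $|y_w'|\ge2c$.
- At distance at least $d$ from both crossings, $|y_w-\theta|\ge2c$.

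Fix $\varepsilon<\min\{d,c/8\}$, and let $U$ be an $\varepsilon$-pulse of width $w$. Since $|h|\le1$, we have $|h*U-y_w|\le4\varepsilon<c$. Near the crossings, $U$ equals the exact pulse and $(h*U)'=U+h'*U$, where $h'$ is the derivative on $(0,\infty)$. Since $|h'|\le2$, the two derivatives differ there by at most $8\varepsilon<c$.

Thus $h*U$ has exactly two crossings, $a'$ and $a'+w'$, within $d$ of $\tau_1$ and $\tau_2$. They satisfy the required bounds. At distance at least $\varepsilon$ from both, $|h*U-\theta|\ge c\varepsilon$. Any positive $\zeta<\min\{c\varepsilon/2,1/100\}$ completes the proof. □

## References

R. J. Aumann and M. Maschler. Some thoughts on the minimax principle. *Management Science*, 18, 1972.

M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications*, 166, 1992.

D. Besanko, U. Doraszelski, Y. Kryukov, and M. Satterthwaite. Learning-by-doing, organizational forgetting, and industry dynamics. *Econometrica*, 78, 2010.

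M. Bowling. Convergence problems of general-sum multiagent reinforcement learning. In *International Conference on Machine Learning*, 2000.

O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 32, 1996.

Q. Chen and X. Zhou. Characterization of joint spectral radius via trace. *Linear Algebra and its Applications*, 315, 2000.

C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. In *Conference on Learning Theory*, 2023.

J. Filar and K. Vrieze. *Competitive Markov Decision Processes*. Springer, 1997.

O. A. Gross. The derivatives of the value of a game. RAND Research Memorandum RM-1286, 1954.

J. C. Harsanyi. A general theory of rational behavior in game situations. *Econometrica*, 34, 1966.

J. C. Harsanyi. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 2, 1973.

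J. Hu and M. P. Wellman. Nash Q-learning for general-sum stochastic games. *Journal of Machine Learning Research*, 4:1039–1069, 2003.

W. Huang, P. V. Hai, and W. B. Haskell. Model and reinforcement learning for Markov games with risk preferences. arXiv:1901.04882, 2019.

M. L. Littman. Friend-or-foe Q-learning in general-sum games. In *International Conference on Machine Learning*, 2001.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

V. Yu. Protasov. The generalized joint spectral radius: A geometric approach. *Izvestiya: Mathematics*, 61, 1997.

H. Radjavi and P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 1960.

C. D. Thron. The secant condition for instability in biochemical feedback control. *Bulletin of Mathematical Biology*, 53, 1991.

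J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

N. Wiener and A. Rosenblueth. The mathematical formulation of the problem of conduction of impulses in a network of connected excitable elements, specifically in cardiac muscle. *Archivos del Instituto de Cardiología de México*, 16, 1946.

M. Zinkevich, A. Greenwald, and M. L. Littman. Cyclic equilibria in Markov games. In *Advances in Neural Information Processing Systems*, 2005.
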